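# Version Spaces, Background Theories, and the Limits of NP-Completeness

Claude

*Autonomous unpublished manuscript*

Running Head: Version Spaces and Background Theories

## Abstract

This paper considers worlds in which the logical differences between structural descriptions and boolean concepts disappear. There are finitely many definable concepts of each arity, each has a quantifier-free definition in a finite vocabulary, and one universal axiom determines which data are possible. It shows that if the background vocabulary may contain binary function symbols, then testing and comparing existential descriptions built from designated observable predicates can be polynomial-time Turing equivalent to any problem decidable in elementary time. In particular, if P is not NP, the test can be NP-intermediate. Under that assumption, the Bodirsky–Pinsker dichotomy conjecture, which is stated for relational vocabularies, becomes false when binary function symbols are admitted. The principal tool is a general theorem that supplies finite background theories while preserving the finiteness of the space of concepts.

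## Keywords

- version space
- structural description
- finite axiomatization
- homogeneous structure
- constraint satisfaction
- NP-intermediate

## 1. Introduction

The version space procedure (Mitchell, 1982) must test hypotheses against data and compare them for generality. Kelly (n.d.) examines both tasks for structural descriptions, using NP-completeness to locate the sources of their difficulty. He also makes two logical observations. The procedure works correctly in any world with only finitely many definable extensions, provided that its subroutines are computable. And generality in a world need not coincide with entailment unless a sufficiently strong background theory is supplied.

These observations raise a question. Suppose the world has only finitely many concepts and an excellent background theory. Is NP-completeness then an adequate guide to whatever difficulty remains? For finite worlds it is, by the dichotomy theorem of Bulatov (2017) and Zhuk (2017). The Bodirsky–Pinsker conjecture extends this answer to finitely bounded homogeneous worlds with a relational vocabulary.

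Kelly's vocabularies also contain function symbols. I show that binary function symbols destroy the dichotomy. With all the other favorable assumptions in place, every polynomial-time Turing degree in elementary time occurs.

The argument has two independent parts. Section 4 shows how to give a finite background theory to any structure whose concepts can be tabulated in elementary time. Sections 5 and 6 construct a structure of this kind with a test of any prescribed elementary degree.

## 2. Worlds in Which Structural Descriptions Are Boolean

A bound is *elementary* if it is at most a tower of exponentials of fixed height. Call a countable structure $W$, in a finite vocabulary of predicates and function symbols, *quasi-boolean* if it meets three conditions.

1. **Finite instances:** there is an elementary $g$ such that any $n$ objects generate a substructure of size at most $g(n)$.
2. **Homogeneity:** every isomorphism between finite substructures extends to an automorphism.
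3. **Finite background theory:** there is a universal sentence $\theta$ whose finitely generated models are, up to isomorphism, exactly the finitely generated substructures of $W$.

I use the following form of Fraïssé's theorem (Hodges, 1993, Theorems 7.1.2 and 7.4.1). Consider a class of finite structures in a finite vocabulary, closed under isomorphism and substructures, with the joint embedding and amalgamation properties. It is the class of finitely generated substructures of a unique countable homogeneous structure. If the size of an $n$-generated member is bounded in terms of $n$, this structure eliminates quantifiers and is *ω-categorical*, that is, has finitely many definable relations of each arity.

Kelly identifies three differences between structural descriptions and boolean concepts. Relative to the truths of a quasi-boolean world, all three vanish. There are only finitely many inequivalent concepts. Every individual has a finite state description, namely the diagram of the substructure it generates. And the state description of a misclassified example refutes a definition, whatever its quantifiers and whether the example is positive or negative. In addition, a finite set of literals can be satisfied in $W$ exactly when it is consistent with $\theta$.

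A background theory may use terms that the learner's hypotheses do not. I therefore distinguish a unary predicate marking the *observable objects*, and some *observable predicates*, which apply only to those objects. The resulting relational structure $M$ is the *observable part* of $W$.

## 3. Testing and Comparing Descriptions

A *description* $\Phi(x)$ is an existentially quantified conjunction of observable atoms, without equality and with one free variable. Its negation is a universal clause, so the results apply dually to universal descriptions. There are two problems to consider.

**TEST($M$).** Given $\Phi$, decide whether it is true of some object of $M$. This asks whether the definition $T(x)\leftrightarrow\Phi(x)$ is compatible, in $M$, with the single datum $T(a)$.

**COMPARE($M$).** Given $\Phi$ and $\Psi$, decide whether the extension of $\Phi$ in $M$ is included in that of $\Psi$.

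TEST($M$) is also known as the constraint satisfaction problem of $M$.

**Theorem 1:** Let $L\subseteq\{0,1\}^*$ be decidable in elementary time. There is a quasi-boolean world, with function symbols of at most two arguments, whose observable part $M$ has the following properties.

1. $L$ reduces to TEST($M$) by a polynomial-time many-one reduction.
2. There is a polynomial-time procedure that, given $\Phi$, either correctly rejects it or produces a list of words such that $\Phi$ passes TEST($M$) exactly when all of them belong to $L$.
3. COMPARE($M$) is polynomial-time Turing equivalent to $L$.

**Corollary 1:** If P is not NP, there is such a world for which TEST($M$) is in NP but is neither in P nor NP-complete.

Proof of corollary: If P is not NP, some $L$ in NP is neither in P nor NP-hard under Turing reductions (Ladner, 1975). Apply the theorem to $L$. Part 2 puts TEST($M$) in NP, and parts 1 and 2 give it the Turing degree of $L$. Q.E.D.

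When there are no function symbols, quasi-boolean worlds are precisely the *finitely bounded homogeneous* structures. The Bodirsky–Pinsker conjecture says that the constraint satisfaction problem of any first-order reduct of such a structure is in P or NP-complete (see Barto and Pinsker, 2016). The reduct of $W$ to its observable predicates is $M$ together with isolated points, so its problem is TEST($M$). The corollary therefore retains every hypothesis of the conjecture, including ω-categoricity and membership in NP, except that the vocabulary be relational.

The closest earlier results relax much more. Bodirsky and Grohe (2008) realize every polynomial-time Turing degree with unrestricted infinite structures. They also obtain coNP-intermediate ω-categorical problems, by coding words as an infinite list of forbidden cliques. Gillibert et al. (2020) obtain further hard ω-categorical examples using an encoding due to Hrushovski. Guzmán-Pro and Rydval (2026) reach every level of the polynomial hierarchy, and Bodirsky, Bradley-Williams, Hrushovski and Spiess (2026) prove a non-dichotomy for stable ω-categorical structures. The last two papers ask for an NP-intermediate example subject only to ω-categoricity. Theorem 1 also provides homogeneity in a finite vocabulary and a single universal axiom.

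## 4. Finite Background Theories

Kleene (1952) and Craig and Vaught (1958) showed how auxiliary predicates can replace a recursive set of axioms by finitely many. Their method represents syntax inside the model, and so gives up the finiteness of the space of concepts. Here that finiteness must be preserved, along with homogeneity.

A *type system* $\Gamma$ consists of the following.

- Each finite set $X$ has a nonempty finite set $\Gamma(X)$ of *types*. The empty set has just one.
- Types can be restricted along injections, compatibly with identities and composition.
- Each type on $X$ determines the observable facts about $X$, compatibly with restriction.
- Types on $X_1$ and $X_2$ that agree on $X_1\cap X_2$ have a common extension to $X_1\cup X_2$.

The usual back-and-forth construction gives a unique countable set with compatible types on its finite subsets in which every extension of the type of a finite subset is realized. Tuples of the same type are related by an automorphism. Let $M(\Gamma)$ be the observable structure on this set.

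Call $\Gamma$ *elementary* if the types on each $\{1,\dots,n\}$ can be numbered so that the types on at most $n$ points, with their restrictions and observable facts, can be tabulated in time elementary in $n$.

**Theorem 2:** If $\Gamma$ is an elementary type system, then $M(\Gamma)$ is the observable part of a quasi-boolean world whose function symbols have at most two arguments. Conversely, take the nonempty observable part of any quasi-boolean world and replace each object by countably many indistinguishable copies. The result is $M(\Gamma)$ for an elementary $\Gamma$.

Duplication of objects does not affect formulas without equality. Up to duplication, then, the theorem characterizes the observable parts of quasi-boolean worlds.

Proof of theorem: I begin with some conventions and a lemma. The empty structure is admitted. Functions may be partial: officially, a predicate records the domain, and outside it the function returns its first argument. Two structures are *compatible* if their intersection is a common substructure. An *amalgam* is any structure having both as substructures. A universal sentence has *elementary growth* if all its models satisfy condition 1 with the same $g$.

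**Lemma a:** Let $\theta$ be a universal sentence of elementary growth. Let $\mathcal K$ be a nonempty, polynomial-time decidable class of finite models of $\theta$, closed under isomorphism and substructures. There is a universal sentence $\theta^+$ of elementary growth, using finitely many new predicates and unary and binary function symbols, with the following properties. Each of its models has a distinguished part, its *ground*, which is a linearly ordered model of $\theta$, and:

1. The ground of every finite model, with the order forgotten, belongs to $\mathcal K$.
2. Every nonempty finite set $X$ of ground elements has a *name* $[X]$ outside the ground. Embeddings preserve names and the order.
3. Let $A_1,A_2$ be compatible finite models with grounds $G_1,G_2$. Let $D\in\mathcal K$ be an amalgam of $G_1,G_2$ whose remaining elements are fresh. Then some finite model with ground $D$ is an amalgam of $A_1,A_2$. In it, the sets contained in neither $G_1$ nor $G_2$ have distinct names, all outside $A_1\cup A_2$.

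Proof of lemma: A nonempty set of elements of a structure can be viewed as a relational structure, by restricting to it the predicates and the graphs of the functions. Call the set *bad* if it is closed under the functions and the resulting substructure is not in $\mathcal K$. Badness is decidable in polynomial time.

Every polynomial-time property of finite relational structures is defined by a Datalog program that may consult the input relations, their complements, and the predicates First, Last and Succ of an arbitrary linear ordering (Papadimitriou, 1985; Abiteboul, Hull and Vianu, 1995, ch. 17). Fix a program that derives Reject exactly on the bad sets.

A model of $\theta^+$ has three sorts, marked by unary predicates.

- The *ground* satisfies $\theta$. The old symbols apply only there.
- The *pairs* correspond bijectively to ordered pairs of ground elements, by a pairing function and two projections. They carry a linear order $\preceq$. Write $x<y$ for $(x,x)\prec(y,y)$.
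- Each *history* $h$ has a pair $\mathrm{seed}(h)$ and a ground element $\mathrm{last}(h)$.

Say that $s=(a,b)$ *admits* a set $Y$ of ground elements if every ordered pair from $Y\cup\{a,b\}$ is $\preceq s$. Thus $s$ admits $Y$ exactly when it admits every subset of $Y$ with at most two elements.

There are two partial functions with histories as values, $\mathrm{start}(s,x)$ and $h\cdot x$. There are also predicates $\mathrm{Mem}(h,x)$, $\mathrm{First}(h,x)$ and $\mathrm{Succ}(h,x,y)$, and each derived predicate of the program receives an additional argument $h$. The remaining axioms are these.

**H1.** $\mathrm{start}(s,x)$ is defined exactly when $s$ admits $\{x\}$. It then has seed $s$ and last element $x$, and it bears Mem and First to $x$. If $x<y$ and $s$ admits $\{x,y\}$, then $\mathrm{start}(s,x)\cdot y$ is defined.

**H2.** Suppose $h'=h\cdot x$ is defined. Then $\mathrm{last}(h)<x$, the seed of $h'$ is that of $h$, and $\mathrm{last}(h')=x$. Moreover, $\mathrm{Mem}(h',x)$ and $\mathrm{Succ}(h',\mathrm{last}(h),x)$ hold. Each Mem, First or Succ fact about $h$ passes to $h'$, provided that the seed admits the set consisting of $x$ and the ground elements of that fact.

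**H3.** If $h\cdot x$ and $h\cdot y$ are defined, $x<y$, and $\mathrm{seed}(h)$ admits $\{x,y\}$, then $(h\cdot x)\cdot y$ is defined.

**H4.** Each rule of the program holds at $h$ whenever $h$ bears Mem to the value of every variable in the rule and $\mathrm{seed}(h)$ admits the set of these values. Here Last is read from $\mathrm{last}(h)$. Finally, $\mathrm{Reject}(h)$ never holds.

All these axioms are universal. Any $n$ elements supply at most $3n$ ground elements, which generate a ground substructure of size $m\le g(3n)$. Every generated history arises from one of the generators, or from a value of start, by appending an increasing sequence of these $m$ elements. The generated substructure therefore has at most $m+m^2+(n+m^3)2^m$ elements, and the growth is elementary.

For $X=\{x_1<\dots<x_n\}$, let $s$ be the greatest pair in $X^2$. It admits $X$. Put

$$[X]=\mathrm{start}(s,x_1)\cdot x_2\cdots x_n.$$

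By H1, H3 and induction, each initial part of this term is defined and can be continued by any later $x_i$. This proves (2). By H1 and H2, $[X]$ has all the correct Mem, First and Succ facts for $X$. By H4, it has every fact that the program derives on $X$. Hence $X$ is not bad. Taking $X$ to be the whole ground proves (1).

For (3), call a pair *old* if it belongs to $G_1^2\cup G_2^2$, and call the other pairs of $D^2$ *new*. Extend the two given orders to a linear order of the old pairs, and put all new pairs above them. Retain the histories of $A_1$ and $A_2$, with no additional facts or continuations.

For each new pair $s$ and each nonempty $X$ that it admits, create a history $(s;X)$ with seed $s$ and last element $\max X$. Let $\mathrm{start}(s,x)=(s;\{x\})$. Define $(s;X)\cdot y=(s;X\cup\{y\})$ exactly when $y>\max X$ and $s$ admits the enlarged set. Give $(s;X)$ just the correct Mem, First and Succ facts and the facts derived by the program on $X$. No subset of $D$ is bad, so H1–H4 hold for the new seeds.

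It remains to check the old seeds. Say that some elements are *together* if all belong to $A_1$ or all belong to $A_2$. Elements that are pairwise together are together. If an old pair admits $Y$, then it and the elements of $Y$ are together, since every new pair lies above it. An old history $h$ is together with any $x$ for which $h\cdot x$ is defined, and with every element mentioned in a fact about $h$. Inspection of H1–H4 now shows that whenever the premises of an instance hold for an old seed, its elements are together. The conclusion then holds because it holds in $A_1$ or $A_2$.

Finally, if $X$ lies in neither ground, its greatest pair $s$ is new, so $[X]=(s;X)$. The lemma is proved.

The lemma serves two purposes. Repeated applications create room in which to write types, and a last application checks what has been written.

Let $\theta_0$ be the trivial sentence in the observable vocabulary. Obtain $\theta_{i+1}$ from $\theta_i$ by the lemma, taking $\mathcal K$ to contain all finite models of $\theta_i$. Write $[\ ]_i$ for the names introduced by $\theta_i$, and call the elements of the innermost ground *vertices*.

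For a nonempty set $X$ of $n$ vertices, define lists $C_2(X),C_3(X),\dots$ as follows. The entries of $C_2(X)$ are

$$[\,\{[X]_1\}\cup Y\,]_2\qquad(Y\subseteq X).$$

The list $C_{i+1}(X)$ has one entry for each nonempty sublist of $C_i(X)$, namely the $(i+1)$st name of its set of entries. Order the lists lexicographically, starting from the order on vertices supplied by $\theta_1$. Embeddings preserve these lists.

The first list has length $2^n$, and each step changes the length $m$ to $2^m-1$. We may therefore fix $\ell\geq 2$ so that, for every $n\ge1$, the length $f(n)$ of $C_\ell(X)$ exceeds the time needed to tabulate $\Gamma$ on $n$ points.

Add a unary predicate Bit. Let $\mathcal K$ now consist of the finite models of $\theta_\ell$, expanded by Bit, in which the following hold for every nonempty set $X$ of vertices:

- the entries of $C_\ell(X)$ are distinct;
- the bits on these entries give the number of a type $t_X$, relative to the increasing enumeration of $X$;
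- $t_X$ agrees with the observable facts and restricts to $t_Y$ for every nonempty $Y\subseteq X$.

This class is closed under substructures. It is also decidable in polynomial time. A structure with $n\ge1$ vertices and fewer than $f(n)$ elements is rejected at once. For any other structure, the table of $\Gamma$ and all the lists can be computed in time polynomial in its size.

Let $A_1,A_2\in\mathcal K$ be compatible, with vertex sets $X_1,X_2$. Their types have a common extension. Let $t$ be any such extension, on any finite $X\supseteq X_1\cup X_2$. Start with the observable structure of $t$, and apply Lemma a(3) $\ell$ times to obtain an amalgam satisfying $\theta_\ell$.

Call $Y\subseteq X$ *mixed* if it lies in neither $X_i$. The names $[Y]_1$ of mixed sets are fresh and distinct. By induction, so are all entries of all the lists $C_i(Y)$ for mixed $Y$, because at each stage they name distinct sets containing a fresh element. We may therefore set their bits to record the restrictions of $t$. The other lists already do so. Thus the amalgam belongs to $\mathcal K$ and its vertices have type $t$.

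Apply the lemma once more, to $\theta_\ell$ and this $\mathcal K$. By parts (1) and (3), the finite models of the resulting sentence have the amalgamation property. Joint embedding is amalgamation over the empty structure. Their Fraïssé limit $W$ is quasi-boolean. Taking $A_1=A_2$ in the construction shows that every extension of the type of a finite set of vertices is realized in $W$. Its observable part is therefore $M(\Gamma)$.

For the converse, let $\Gamma(X)$ be the set of orbits of maps from $X$ to the observable objects, with repetitions allowed. Two orbits agreeing on an intersection have a common extension, obtained by moving one representative by an automorphism. By homogeneity, the orbits are the isomorphism classes of models of $\theta$ with observable generators labelled by $X$. Exhaustive search up to size $g(|X|)$ tabulates them in elementary time. The duplicated observable part realizes every extension by distinct points, so it is $M(\Gamma)$. Q.E.D.

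The order on pairs is what reconciles computation with homogeneity. Every finite set is checked by the computation belonging to its greatest pair. But when two structures are joined, the sets that straddle them are assigned to new computations, and no old computation is disturbed.

## 5. Hiding Words in a Finite Space of Concepts

It remains to build a type system for $L$. Following Bodirsky and Grohe, I forbid highly connected configurations that spell words outside $L$. Simply forbidding them would make the test search for cliques. Instead, the configurations will be assembled level by level, and enough of them will be identified that only polynomially many remain at each level.

The observable vocabulary has binary predicates $E,S,R,S',R'$ and five unary predicates, the *letters* $0,1,\#,\vdash,\dashv$. For $j\geq1$ put

$$r_j=(j+1)^2,\qquad n_0=1,\qquad n_j=r_jn_{j-1}.$$

The numbers $1,\dots,r_j$ serve as *colors* and as *kinds* at level $j$.

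A *frame* has *vertices*, which carry the observable predicates, and has *tags* and *hulls* at each level $j\ge1$. They are organized as follows.

- Each tag has a kind, and a hull of its own level.
- Certain tuples of tags are designated as *faces*. A face of level $j$ and color $c$ contains one tag of level $j$ of each kind other than $c$. All its tags have the same hull.
- A *unit* of level 0 is a vertex. A unit of level $j\ge1$ is any tuple with one tag of each kind such that deleting any one tag leaves a face. Thus it has one face of each color and a single hull.
- Each unit $\alpha$ of level $j-1$ is assigned a face $\lambda_c(\alpha)$ of level $j$ and color $c$, for every $c$.
- Faces of the same level carry binary relations $E,S,R$. A face of level $j$ may also be said to *spell* words of length $n_{j-1}$.
- A hull $K$ has a *slot* $(K,c)$ for each color. Vertices and slots are called *nodes*. Nodes carry a preorder $\le$ and a reflexive relation $O$, for "overlap." If $O(u,v)$, $u\le u'$ and $v\le v'$, then $O(u',v')$.

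A vertex spells each letter true of it. For units $\alpha,\beta$ of the same positive level, the definitions are:

- $E(\alpha,\beta)$ holds if $E$ holds from every face of $\alpha$ to every face of $\beta$;
- $S(\alpha,\beta)$ holds if $S$ holds between their faces of color 1, and similarly for $R$;
- $S'(\alpha,\beta)$ holds if $S$ holds between their faces of color 2, and $R'$ is obtained from $R$ in the same way;
- $\alpha$ spells $u_1\cdots u_{r_j}$ if its face of color $c$ spells $u_c$ for every $c$.

The *nodes of* a unit are the slots of its hull, or the vertex itself at level 0. A node is *under* a unit if it is $\le$ one of these.

Every frame must obey three rules, for all units $\alpha,\beta$ of level $j-1$ and all colors $c,d$ of level $j$.

**F1.** If $E(\alpha,\beta)$, then each of $E,S,R$ that holds of $(\alpha,\beta)$ holds of $(\lambda_c(\alpha),\lambda_d(\beta))$. Every word spelled by $\alpha$ is spelled by $\lambda_c(\alpha)$.

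**F2.** Say that $(c,\alpha)$ is *linked* to $(d,\beta)$ if $E(\alpha,\beta)$ and either $d=c+1$ and $S'(\alpha,\beta)$, or $(c,d)=(r_j,1)$ and $R'(\alpha,\beta)$. In that case $\lambda_c(\alpha)$ and $\lambda_d(\beta)$ have the same tag of each kind other than $c,d$.

**F3.** If $K$ is the hull of $\lambda_c(\alpha)$, then every node of $\alpha$ is $\le(K,c)$.

A *scaffold* is a finite frame that also obeys three prohibitions.

**P1.** $O$ does not hold between distinct slots of one hull.

**P2.** No vertex or face spells two different words.

**P3.** No unit spells $\vdash w\#^i\dashv$ with $i\geq 0$ and $w\in\{0,1\}^*\setminus L$.

A *subscaffold* is a set of vertices, tags and hulls, with the induced faces and relations, that contains the hull of each of its tags and the tags of $\lambda_c(\alpha)$ for each of its units. Every set of vertices generates a least subscaffold, which has no other vertices. Let $\Gamma(X)$ be the set of scaffolds generated by the vertex set $X$, up to isomorphism fixing $X$. To restrict a type, pass to the generated subscaffold.

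**Lemma b:** If a scaffold is generated by its vertices, then at least $2^j$ vertices lie under each unit of level $j$.

Proof: This is clear at level 0. Let $\alpha$ have level $j\ge1$ and hull $K$. Since the scaffold is generated, every tag belongs to some face $\lambda_c(\gamma)$. Choose such a face containing the tag of $\alpha$ of kind 1. Then choose a face $\lambda_d(\delta)$ containing its tag of kind $c$. Necessarily $d\ne c$, and both faces have hull $K$.

By F3, the vertices under $\gamma$ are $\le(K,c)$, and those under $\delta$ are $\le(K,d)$. A vertex in both sets would make these slots overlap, contrary to P1. Each set has at least $2^{j-1}$ members by induction. Q.E.D.

**Lemma c:** $\Gamma$ is an elementary type system.

Proof: By Lemma b, a scaffold generated by $n\geq1$ vertices has no units above level $\log_2 n$, and no tags more than one level higher. If it has $m_j$ units of level $j$, then it has at most $r_jm_{j-1}$ tags of each kind there, so $m_j\le(r_jm_{j-1})^{r_j}$. Its size, and the lengths of the words it can spell, are therefore elementary in $n$. Since $L$ is decidable in elementary time, exhaustive search produces the required table.

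For amalgamation, let $A_1,A_2$ be scaffolds whose intersection is a common subscaffold. Take their union, close $\le$ transitively, and close $O$ upward.

These closures change neither factor. A chain that passes from one factor to the other does so through a common node, so $\le$ is unchanged on each factor. Suppose $O(u,u')$ holds in $A_2$, and $u\le v$, $u'\le v'$ with $v,v'$ in $A_1$. There are common nodes $w,w'$ with $u\le w\le v$ and $u'\le w'\le v'$. Then $O(w,w')$ holds in the common part, so $O(v,v')$ already held in $A_1$.

There are no new units. Any two tags of a unit share a face, so all its tags belong to one factor. Its faces belong to that factor too, since the factors agree on faces of common tags. Consequently $\lambda_c$ is defined everywhere, and F3, the spelling rule and P1–P3 are inherited.

Suppose one of two units is absent from $A_2$ and the other is absent from $A_1$. At level 0, $E$ does not relate them. At a positive level, the first has a face outside $A_2$ and the second has a face outside $A_1$. No relation connects these faces, so again $E$ fails. Every instance of the remaining rules thus lies in one factor.

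The union is therefore a scaffold containing both factors as subscaffolds, and it is generated by its vertices if they are. Finally, one vertex with no observable facts and four unrelated faces generates a scaffold, so amalgamation shows that every $\Gamma(X)$ is nonempty. Q.E.D.

By Theorem 2, $M=M(\Gamma)$ is the observable part of a quasi-boolean world.

## 6. The Cost of a Test

Let $\Phi(x)$ be a description with $m$ variables. Let $A$ be either empty or one of the finitely many scaffolds generated by the single vertex $x$. By Lemma b, $A$ has no units above level 0, and hence no tags above level 1.

Build the *free frame* $F(\Phi,A)$ as follows. Its vertices are the variables of $\Phi$. Its observable facts are the atoms of $\Phi$ and the observable facts of $A$. Stage $j\ge1$ has three steps.

1. For each unit $\alpha$ of level $j-1$ and each color $c$, create $\lambda_c(\alpha)$ with fresh tags and a fresh hull. If $A$ is nonempty, include all of $A$ at stage 1 and use its faces $\lambda_c(x)$ in place of fresh ones.
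2. Identify tags as F2 requires, and identify the hulls of identified tags.
3. Add the facts required by F1, F3 and the closure conditions on $\le$ and $O$.

The premises of F1 and F2 concern the preceding level, which is already fixed. Stop after a stage that yields no units.

**Lemma d:** In time polynomial in the size of $\Phi$, the construction either exhibits a violation of P1 or P2, or terminates and lists all the words spelled by its units.

Proof: The inequality of Loomis and Whitney (1949) implies that if each of the $r$ projections of a finite set of $r$-tuples obtained by deleting one coordinate has at most $q$ members, then the set has at most $q^{r/(r-1)}$ members.

The scaffold $A$ has at most three tags of each kind, and so at most 27 faces of each color. At level 1 there are therefore at most $m+27$ faces of each color. At each later level there are no more faces of a given color than there are units at the preceding level. Since

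$$\prod_{j\ge1}\frac{r_j}{r_j-1}=\prod_{j\ge1}\frac{(j+1)^2}{j(j+2)}=2,$$

no level has more than $(m+27)^2$ units. A unit is determined by its faces of colors 1 and 2, so the units can be found by trying pairs of faces.

Check P1 and P2 after every stage. There are at most $16m$ slots of level 1. A unit of level 1 has at least $n_1=4$ of them under it. For $j\ge2$, each face of a unit has the form $\lambda_c(\gamma_c)$, and P1 makes the sets of nodes under the different $\gamma_c$ disjoint. By induction, a unit of level $j$ has at least $n_j$ slots of level 1 under it.

The construction thus continues past stage $j$ only if $n_j\le16m$. This bounds the number of stages, the numbers of colors and the lengths of words polynomially. As long as P2 holds, each unit spells at most one word. Q.E.D.

**Lemma e:** $\Phi$ is true of some object of $M$ exactly when $F(\Phi,\emptyset)$ violates no prohibition. For nonempty $A$, $\Phi$ is true of the objects of type $A$ exactly when $F(\Phi,A)$ violates no prohibition and $x$ generates a copy of $A$ in it.

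Proof: Suppose the stated condition holds. By Lemma d the free frame is finite. It is a scaffold generated by its vertices, so its type is realized in $M$. This realization satisfies $\Phi$, and gives $x$ the type $A$ when $A$ is nonempty. Objects of the same type satisfy the same formulas.

Conversely, suppose $\Phi$ holds of an object $a$, of type $A$ if $A$ is nonempty. Let $D$ be the scaffold given by the type of $a$ and the witnesses. Extend the assignment of variables to a map from the free frame into $D$, level by level. Send each fresh face $\lambda_c(\alpha)$ to $\lambda_c$ of the image of $\alpha$, and send $A$, if nonempty, isomorphically to the subscaffold generated by $a$.

Every identification and every added fact is required by a rule that $D$ obeys. So the map is well defined and preserves faces, units, hulls and all relations. A violation of P1, P2 or P3 would therefore give the same violation in $D$.

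If $A$ is nonempty, the composite from $A$ through the free frame to $D$ is an embedding. Hence the construction identifies no elements of $A$ and adds no faces or facts among them. Thus $x$ generates a copy of $A$. Q.E.D.

**Lemma f:** From $w\in\{0,1\}^*$ one can construct in polynomial time a description $\Phi_w$ that is true of some object of $M$ exactly when $w\in L$.

Proof: Choose the least $J$ with $n_J\ge|w|+2$. Then $n_J$ is polynomial in $|w|$. The variables are the sequences $(c_J,\dots,c_1)$ with $1\le c_i\le r_i$, and any one of them is left free. Assign letters so that, in lexicographic order, they spell $\vdash w\#\cdots\#\dashv$.

An *$i$-step* increases $c_i$ by one, and an *$i$-return* changes $c_i$ from $r_i$ to 1. Neither changes any other digit. Include the following atoms:

- $E$ between all variables;
- $S'$ along all 1-steps and $R'$ along all 1-returns;
- for $i\ge2$, $S$ along the $i$-steps and $R$ along the $i$-returns for which $(c_{i-1},\dots,c_1)=(2,1,\dots,1)$.

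A *$j$-block* consists of all variables with given digits above position $j$. I claim that for $j\le J$ the units of level $j$ in the free frame correspond to the $j$-blocks, with distinct hulls when $j\geq1$. Each spells just the letters of its block. The relation $E$ holds between all of them, and $S$ or $R$ holds between two of them exactly when it holds between their first variables.

This is clear for $j=0$. Assume it for $j-1$. Then $S'$ holds exactly between consecutive sub-blocks of one $j$-block, and $R'$ holds exactly from its last sub-block to its first. For $j=1$ this is the definition. For $j\ge2$, these relations inspect the first variables of the second sub-blocks of two $(j-1)$-blocks. The lowest digit other than 1 in such a variable is at position $j-1$. Only a $j$-step or a $j$-return can give it an outgoing $S$ or $R$ atom.

Write $\alpha_1,\dots,\alpha_{r_j}$ for the sub-blocks of a $j$-block. The components of the graph of links are the diagonals consisting of the pairs $(c,\alpha_{c+e})$ for a fixed offset $e$. Each component yields one hull, and contains each color and each sub-block at most once. In particular, distinct pairs $(c,\alpha)$ yield distinct faces.

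A diagonal with $e\ne0$ misses a color and yields no unit. The diagonal with $e=0$ is a cycle, which stays connected when any one color is deleted. It therefore yields exactly one tag of each kind and exactly one unit, whose faces are the $\lambda_c(\alpha_c)$. The rest of the claim follows from F1. At level $J+1$ there are no links and hence no units.

P2 plainly holds. In this free frame, two nodes overlap only if they have a common lower bound. The nodes strictly below different slots of one hull come from disjoint blocks, so P1 holds as well. Only the unit of level $J$ spells a word containing both end markers. Thus P3 holds exactly when $w\in L$, and Lemma e applies. Q.E.D.

Proof of Theorem 1: Lemma c and Theorem 2 supply the world, and Lemma f gives part 1.

For part 2, construct $F(\Phi,\emptyset)$. Reject if P1 or P2 fails. Otherwise list the binary words $w$ for which some unit spells $\vdash w\#^i\dashv$. This takes polynomial time by Lemma d and is correct by Lemma e.

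For part 3, the extension of a description is a union of the finitely many types of single objects. With an oracle for $L$, Lemmas d and e determine in polynomial time which types belong to it. This decides COMPARE($M$). Conversely, P2 makes the description $0(x)\wedge1(x)$ empty, and it is as general as $\Phi_w$ exactly when $w\notin L$. Q.E.D.

## 7. The Scope of the Result

Binary function symbols are the first case not already covered by the Bodirsky–Pinsker conjecture. To see this, suppose a quasi-boolean world has only unary function symbols. It then has finitely many inequivalent unary terms. Introduce a predicate for each atomic formula built from these terms in distinct variables, equations included, and discard the function symbols.

The new predicates on a tuple determine the substructure it generates, so the resulting relational structure is homogeneous. It is also finitely bounded. A finite relational structure embeds in it exactly when its facts coherently describe a model of $\theta$ on the terms, and each condition involved mentions boundedly many points. An NP-intermediate example with only unary functions would therefore refute the conjecture itself. That conjecture is not settled here.

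There are three further limits. First, Theorem 1 concerns descriptions in the observable vocabulary, and makes no claim about the cost of descriptions that use the auxiliary symbols. Second, the proofs cover elementary time rather than all computable bounds, because Section 4 uses a fixed number of layers of names. Third, a learner designed for one world could store a representative of each of its finitely many concepts. The difficulty measured here arises when descriptions are generated syntactically, as by generalization and specialization operators, and the learner must work out which concepts they express.

## 8. Conclusion

The logical differences between structural descriptions and boolean concepts can be removed without simplifying the computational situation. Up to duplication of objects, every structure with an elementary table of concepts is the observable part of a world with finite instances, quantifier-free definitions and a one-sentence background theory. In such worlds, testing and comparing descriptions can have any polynomial-time Turing degree in elementary time.

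Reductions from NP-complete problems remain a useful way to expose intractability in version space maintenance. But if P is not NP, they cannot expose all of it, even when the test is in NP and the world meets all of these conditions.

## References

S. Abiteboul, R. Hull and V. Vianu. (1995). *Foundations of Databases.* Addison-Wesley.

L. Barto and M. Pinsker. (2016). The Algebraic Dichotomy Conjecture for Infinite Domain Constraint Satisfaction Problems. arXiv:1602.04353.

M. Bodirsky, D. Bradley-Williams, E. Hrushovski and C. Spiess. (2026). A Non-Dichotomy for CSPs of Stable ω-Categorical Structures. arXiv:2610.19940.

M. Bodirsky and M. Grohe. (2008). Non-Dichotomies in Constraint Satisfaction Complexity. *Proceedings of ICALP.*

A. Bulatov. (2017). A Dichotomy Theorem for Nonuniform CSPs. *Proceedings of FOCS.*

W. Craig and R. L. Vaught. (1958). Finite Axiomatizability Using Additional Predicates. *Journal of Symbolic Logic,* 23, 289–308.

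P. Gillibert, J. Jonušas, M. Kompatscher, A. Mottet and M. Pinsker. (2020). When Symmetries Are Not Enough: A Hierarchy of Hard Constraint Satisfaction Problems. arXiv:2002.07054.

S. Guzmán-Pro and J. Rydval. (2026). The Polynomial Hierarchy and ω-Categorical CSPs. arXiv:2604.24539.

W. Hodges. (1993). *Model Theory.* Cambridge University Press.

K. T. Kelly. (n.d.). *Version Spaces, Structural Descriptions, and NP-Completeness.* Department of Philosophy, Carnegie Mellon University.

S. C. Kleene. (1952). Finite Axiomatizability of Theories in the Predicate Calculus Using Additional Predicate Symbols. *Memoirs of the American Mathematical Society,* 10, 27–68.

R. E. Ladner. (1975). On the Structure of Polynomial Time Reducibility. *Journal of the ACM,* 22, 155–171.

L. H. Loomis and H. Whitney. (1949). An Inequality Related to the Isoperimetric Inequality. *Bulletin of the American Mathematical Society,* 55, 961–962.

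T. M. Mitchell. (1982). Generalization as Search. *Artificial Intelligence,* 18, 203–226.

C. H. Papadimitriou. (1985). A Note on the Expressive Power of Prolog. *Bulletin of the EATCS,* 26, 21–23.

D. Zhuk. (2017). A Proof of CSP Dichotomy Conjecture. *Proceedings of FOCS.*
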